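\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\MM}{\mathscr M}

\begin{document}

\title{Prescribing the exact sampling grid of flipped Toeplitz matrices to first order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H_n(f)=Y_nT_n(f)$, where $T_n(f)$ is the $n\times n$ Toeplitz matrix with symbol $f$ and $Y_n$ is the exchange matrix. If $f$ is even, continuous, and strictly increasing on $[0,\pi]$, the eigenvalues of $H_n(f)$ are $(-1)^{i+1}f(x_{i,n})$, where the grid $x_{1,n}<\dots<x_{n,n}$ approaches the uniform grid $\theta_{i,n}=i\pi/(n+1)$. Given $\eta\in C^2([0,\pi])$, we prove that there is such a symbol, independent of $n$, with $x_{i,n}=\theta_{i,n}+\eta(\theta_{i,n})/(n+1)+o(1/n)$ locally uniformly in $(0,\pi)$ if and only if $\eta(0)>-\pi/2$ and $\eta(\pi)<\pi/2$. The symbol is unique up to affine changes of its values, and the expansion is uniform in all indices if $\eta(0)=\eta(\pi)=0$. We also prove a lower bound that needs no monotonicity: among real even symbols of bounded variation without removable discontinuities, only $a+b\cos\theta$ has exact grids within $o(1/n)$ of the uniform grid.
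\end{abstract}

\section{Introduction}

A function $f\in L^1([-\pi,\pi])$, called the symbol, generates the Toeplitz matrices
\[ T_n(f)=[f_{i-j}]_{i,j=1}^n,\qquad f_k=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)\ee^{-\ii k\theta}\dd\theta. \]
Reversing the order of the rows gives the flipped Toeplitz matrix $H_n(f)=Y_nT_n(f)$, where $Y_n=[\delta_{i,n+1-j}]_{i,j=1}^n$. This matrix is symmetric, which is why Pestana and Wathen \cite{PW} proposed flipping real Toeplitz systems before solving them by MINRES.

Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano and Vassalos \cite[Theorem~3.3]{flip} showed that the spectrum of $H_n(f)$ can often be obtained by sampling $f$. Suppose that $f$ is real, even and bounded, that it has finitely many local extremum points and discontinuities, and that neither its range nor its essential range omits a point of $(\inf f,\sup f)$. Then, for a suitable ordering,
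\begin{equation}\label{sampling}
\lambda_i(H_n(f))=(-1)^{i+1}\lambda_i(T_n(f))=(-1)^{i+1}f(x_{i,n}),\qquad i=1,\ldots,n,
\end{equation}
where the grid $\cG_n=\{x_{i,n}\}_{i=1,\ldots,n}$ is asymptotically uniform. This means that its uniformity measure
\begin{equation}\label{measure}
m(\cG_n)=\max_{i=1,\ldots,n}|x_{i,n}-\theta_{i,n}|,\qquad\theta_{i,n}=\frac{i\pi}{n+1},
\end{equation}
tends to $0$. No rate is proved in \cite{flip}, and the experiments reported there show slow convergence.

More is known for smooth symbols that increase on $[0,\pi]$ and whose only critical points are non-degenerate extrema at $0$ and $\pi$. For these simple-loop symbols, the results of B\"ottcher, Grudsky and Maksimenko \cite{BGM}, Deift, Its and Krasovsky \cite{DIK}, and Bogoya et al.~\cite{BBGM} give
\begin{equation}\label{expansion}
x_{i,n}=\theta_{i,n}+\frac{\eta(\theta_{i,n})}{n+1}+o\Bigl(\frac1n\Bigr),
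\end{equation}
where $\eta$ is a nonlinear singular integral of $f$ (written there with the opposite sign). Ekstr\"om \cite{Ekstrom} calls $\cG_n$ the perfect grid and approximates $\eta$ and the subsequent coefficients numerically. All these works start from $f$ and compute $\eta$. In the inverse direction, Landau \cite{Landau} proved that any $n$ real numbers form the spectrum of a real symmetric Toeplitz matrix, but that theorem concerns one order $n$ at a time. We know of no earlier description of the functions $\eta$ that can be produced by one symbol for all $n$.

Here we give such a description, and thereby show how far the grid in \eqref{sampling} can be constrained.
\begin{itemize}[nolistsep,leftmargin=*]
\item For every $\eta\in C^2([0,\pi])$ with $\eta(0)>-\pi/2$ and $\eta(\pi)<\pi/2$, we construct an even continuous symbol, strictly increasing on $[0,\pi]$, for which \eqref{expansion} holds locally uniformly in $(0,\pi)$. No smallness of $\eta$ is needed. If $\eta(0)=\eta(\pi)=0$, then \eqref{expansion} holds uniformly for $i=1,\ldots,n$ (Theorem~\ref{existence}).
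\item For $\eta\in C^2([0,\pi])$ and continuous increasing symbols, both strict inequalities are necessary, and the symbol is unique up to affine changes of its values (Theorem~\ref{necessity}). Thus the only obstruction is that the grid cannot drift toward an endpoint by half a mesh step or more as that endpoint is approached.
\item For real even symbols of bounded variation without removable discontinuities, monotone or not, the rate $m(\cG_n)=o(1/n)$ is impossible unless $f(\theta)=a+b\cos\theta$ (Theorem~\ref{rigidity}).
\end{itemize}
The construction rests on two observations. In the variable $t=\log\tan(\theta/2)$, the equation for the symbol becomes translation invariant. After application of $1-{\rm d}^2/{\rm d}t^2$, it satisfies a maximum principle for the ratio of the second and first derivatives of the unknown. This yields an a priori bound for data of any size.

Section~\ref{prel} fixes the terminology and extends \eqref{expansion} to the symbols we need. Section~\ref{main} proves the three theorems, Section~\ref{examples} illustrates them, and Section~\ref{conc} concludes.

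\section{Preliminaries}\label{prel}

\subsection{Notation and terminology}

From now on, all symbols are real and even, so we specify them on $[0,\pi]$ only. The eigenvalues $\lambda_i(T_n(f))$ are listed in increasing order. We identify $u\in\mathbb C^n$ with the polynomial $u(z)=\sum_ju_jz^{j-1}$, so that
\begin{equation}\label{form}
u^*T_n(f)u=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)|u(\ee^{\ii\theta})|^2\dd\theta.
\end{equation}
In particular, $f\le g$ implies $\lambda_i(T_n(f))\le\lambda_i(T_n(g))$ for all $i$. A grid $\{x_{i,n}\}_{i=1,\ldots,n}$ in $[0,\pi]$ is \emph{exact} for $f$ if the numbers $f(x_{i,n})$ are the eigenvalues of $T_n(f)$, in some order and with multiplicities. We write $\|\cdot\|$ for the supremum norm and $C$ for positive constants that may change from line to line.

Let $\MM$ be the set of symbols that are continuous, non-decreasing and non-constant on $[0,\pi]$. A symbol $g\in\MM$ is \emph{regular} if it has a positive and locally Lipschitz derivative on $(0,\pi)$.

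\begin{definition}[\textbf{profile}]
Let $\eta$ be continuous on $(0,\pi)$. A symbol $f\in\MM$ \emph{has profile} $\eta$ if there are points $x_{i,n}\in[0,\pi]$ with $\lambda_i(T_n(f))=f(x_{i,n})$ such that \eqref{expansion} holds uniformly for $\theta_{i,n}$ in compact subsets of $(0,\pi)$.
\end{definition}

\begin{remark}[\textbf{reflection}]\label{reflection}
Put $f^\sharp(\theta)=-f(\pi-\theta)$. The matrix $T_n(f^\sharp)$ is similar to $-T_n(f)$ through ${\rm diag}((-1)^j)$. Hence, if $f$ has profile $\eta$, then $f^\sharp$ has profile $-\eta(\pi-\,\cdot\,)$, with grid $\pi-x_{n+1-i,n}$. This symmetry exchanges the two endpoints, as well as maxima and minima.
\end{remark}

\subsection{Flipped Toeplitz matrices with monotone symbols}

The next lemma, essentially due to Trench \cite{Trench}, shows that the points in the definition of a profile satisfy \eqref{sampling}. It allows us to work with $T_n(f)$ alone.

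\begin{lemma}\label{signs}
If $f\in\MM$, the eigenvalues of $T_n(f)$ are simple and lie in $(f(0),f(\pi))$. The eigenvalues of $H_n(f)$ are $(-1)^{i+1}\lambda_i(T_n(f))$, $i=1,\ldots,n$.
\end{lemma}
\begin{proof}
The inclusion follows from \eqref{form}. A multiple eigenvalue $f(s)$ would have an eigenvector $u$ of degree at most $n-2$. Testing the eigenvalue equation against $u$ and $zu$ gives
\[ \int_{-\pi}^\pi(f(\theta)-f(s))(\cos s-\cos\theta)|u(\ee^{\ii\theta})|^2\dd\theta=0. \]
This is impossible, as the integrand is continuous, non-negative and not identically zero.

Since $Y_n$ commutes with $T_n(f)$, the $i$th eigenvector satisfies $Y_nu=\pm u$. By simplicity, the sign is constant along the path $(1-\tau)f-\tau\cos\theta$, $0\le\tau\le1$, which stays in $\MM$. At $\tau=1$ the eigenvector is $[\sin(j\theta_{i,n})]_{j=1}^n$, and the sign is $(-1)^{i+1}$.
\end{proof}

\subsection{The profile of a regular symbol}

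For $s\in(0,\pi)$, let $c_s(\theta)=\cos s-\cos\theta$, which has the sign of $\theta-s$ on $[0,\pi]$. If $b$ is positive and continuous on $[0,\pi]$ and Lipschitz near $s$, we set
\[ \cP_s(b)=\frac{\sin s}\pi\int_0^\pi\log\frac{b(\theta)}{b(s)}\,\frac{{\rm d}\theta}{c_s(\theta)}. \]
Note that $\cP_s$ turns products into sums. For a regular symbol $g$, we define
\begin{equation}\label{etag}
b_s(\theta)=\frac{g(\theta)-g(s)}{c_s(\theta)},\qquad\eta_g(s)=\cP_s(b_s).
\end{equation}
The number $b_s(\theta)$ is the mean of $g'(x)/\sin x$ between $s$ and $\theta$ with respect to $\sin x\dd x$. It is positive and jointly continuous for $(s,\theta)\in(0,\pi)\times[0,\pi]$, and locally Lipschitz on $(0,\pi)^2$. Hence $\eta_g$ is continuous. If $\Phi$ is smooth with $\Phi'>0$ on the range of $g$, then $\Phi\circ g$ is regular and
\begin{equation}\label{compose}
\eta_{\Phi\circ g}(s)-\eta_g(s)=\frac{\sin s}\pi\int_0^\pi\log\frac{\Phi(g(\theta))-\Phi(g(s))}{\Phi'(g(s))(g(\theta)-g(s))}\,\frac{{\rm d}\theta}{c_s(\theta)}.
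\end{equation}
The integrand vanishes if $\Phi$ is affine and is negative if $\Phi$ is strictly concave.

Formula \eqref{etag} is the one found in \cite{BGM,DIK,BBGM}. Our symbols may be singular or degenerate at $0$ and $\pi$, so we prove that it still gives the profile. The proof is by comparison with the classical Bernstein--Szeg\H o weights \cite{Szego}.

\begin{lemma}\label{model}
Let $P$ be a positive cosine polynomial of degree at most $n$, and let $s\in(0,\pi)$. Then $\lambda_i(T_n(c_s/P))$ has the same sign as $i\pi-(n+1)s+\cP_s(1/P)$.
\end{lemma}
\begin{proof}
Write $P(\theta)=|p(\ee^{\ii\theta})|^2$, where $p$ is a real polynomial of degree at most $n$ with $p(0)>0$ and no zeros in $|z|\le1$. Expanding $\log p$ in a power series and using
\[ \frac{\sin s}\pi\int_0^\pi\frac{\cos k\theta-\cos ks}{\cos\theta-\cos s}\dd\theta=\sin ks, \]
we obtain
\begin{equation}\label{argp}
\cP_s(1/P)=2\arg p(\ee^{\ii s}).
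\end{equation}
The function $\Psi(\theta)=(n+1)\theta-2\arg p(\ee^{\ii\theta})$ is the argument of the Blaschke product $z^{n+1}p(1/z)/p(z)$ at $z=\ee^{\ii\theta}$. It therefore increases strictly from $\Psi(0)=0$ to $\Psi(\pi)=(n+1)\pi$. Define $s_1<\dots<s_n$ by $\Psi(s_j)=j\pi$.

The non-zero polynomial $z^{n+1}p(1/z)-(-1)^jp(z)$ vanishes at $\ee^{\pm\ii s_j}$. It thus equals $(z^2-2z\cos s_j+1)u(z)$ with $\deg u\le n-1$. On the unit circle,
\[ -2\,\frac{c_{s_j}}P\,u=\frac{z^n}{p(z)}-(-1)^j\frac{z^{-1}}{p(1/z)}. \]
The Fourier coefficients of orders $0,\ldots,n-1$ of the right-hand side vanish, so $T_n(c_{s_j}/P)u=0$. Hence the $n$ distinct numbers $\cos s_j$ are the eigenvalues of the definite pencil $(T_n(\cos\theta/P),T_n(1/P))$. It follows that $T_n(c_s/P)$ is congruent to ${\rm diag}(\cos s-\cos s_j)$. Its $i$th eigenvalue has the sign of $s_i-s$, which is the sign of $i\pi-\Psi(s)$.
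\end{proof}

\begin{lemma}\label{direct}
Let $g$ be regular and let $x_{i,n}=g^{-1}(\lambda_i(T_n(g)))$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item The symbol $g$ has profile $\eta_g$.
\item Suppose that $w(\theta)=\log(g'(\theta)/\sin\theta)$ satisfies $|w'(\theta)|\le C(\sin\theta)^{\gamma-1}$ a.e.\ for some $\gamma\in(0,1)$. Then $(n+1)(x_{i,n}-\theta_{i,n})\to0$ along every sequence of pairs $(i,n)$ such that $\theta_{i,n}\to0$ or $\theta_{i,n}\to\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a sequence of pairs with $n\to\infty$ and $\theta_{i,n}\to s_0$. In item~1, $s_0\in(0,\pi)$ and we put $y_0=\eta_g(s_0)$. In item~2, we may assume $s_0=0$ by reflection, and we put $y_0=0$. We must show that $(n+1)(x_{i,n}-\theta_{i,n})\to y_0$.

Fix $y$ with $0<|y-y_0|\le1$ and let $s=\theta_{i,n}+y/(n+1)$. We claim that, for large $n$, there are positive cosine polynomials $P^\pm$ of degree at most $n$ such that
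\begin{equation}\label{squeeze}
c_s/P^-\le g-g(s)\le c_s/P^+,\qquad|\cP_s(1/P^\pm)-y_0|<|y-y_0|.
\end{equation}
Given this, Lemma~\ref{model} shows that $\lambda_i(T_n(g))-g(s)$, and hence $x_{i,n}-s$, has the sign of $y_0-y$. Taking $y$ on either side of $y_0$ and arbitrarily close to it then proves the lemma.

\smallskip\noindent
\emph{Proof of \eqref{squeeze} for $s_0\in(0,\pi)$.} The functions $q_s=(1/b_s-1/b_s(s))/c_s$ are uniformly bounded for $s$ near $s_0$. Outside any neighborhood of $s_0$, they converge uniformly to the continuous function $q_{s_0}$. By the Weierstrass theorem, for each small $\epsilon>0$ there are cosine polynomials $r^\pm$, bounded independently of $\epsilon$, such that, for all $s$ close enough to $s_0$,
\[ r^+\le q_s\le r^-\ \mbox{ on }[0,\pi]\setminus\{s\},\qquad r^-(\theta)-r^+(\theta)\le\epsilon\ \mbox{ for }|\theta-s_0|\ge\epsilon. \]
Let $P^\pm=1/b_s(s)+c_sr^\pm$. Then $b_sP^\pm=1+b_sc_s(r^\pm-q_s)=1+O(\epsilon)$. This shows that $P^\pm>0$ and gives the first part of \eqref{squeeze}. The second part follows, for small $\epsilon$, from the continuity of $\eta_g$ and
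\[ |\eta_g(s)-\cP_s(1/P^\pm)|=|\cP_s(b_sP^\pm)|\le C\int_0^\pi|r^\pm-q_s|\dd\theta\le C\epsilon. \]

\smallskip\noindent
\emph{Proof of \eqref{squeeze} for $s_0=0$.} Here $s\to0$ and $s\ge(\pi-1)/(n+1)\ge1/n$. Put $\mu(\theta)=\min(1,|\theta-s|/s)$. Since $b_s(\theta)$ is a mean of $\ee^w$, the quantity $|\log(b_s(\theta)/b_s(s))|$ is at most the integral of $|w'|$ between $s$ and $\theta$. This is at most $Cs^\gamma\mu(\theta)$ for $\theta\le2s$. It is at most $C\theta^\gamma$ for $\theta\ge2s$, where $c_s(\theta)\ge\theta^2/C$. Hence, for every $\epsilon>0$, there is an integer $N$ such that, for all small $s$,
\begin{equation}\label{bsbound}
\Bigl|\log\frac{b_s(\theta)}{b_s(s)}\Bigr|\le\epsilon\mu(\theta)+\frac N3|c_s(\theta)|.
\end{equation}
Let $\ell=\lfloor1/(2s)\rfloor\le n/2$ and $D(\theta)=\ell^{-1}\sum_{k=1}^\ell(\cos ks-\cos k\theta)$. Then $D$ has the sign of $\theta-s$, and $\mu/A\le|D|\le2\mu$ for an absolute constant $A$. The upper bound is clear. For the sign and the lower bound, consider three ranges.
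\begin{itemize}[nolistsep,leftmargin=*]
\item On $[0,2s]$, all terms have the sign of $\theta-s$, and $|\cos ks-\cos k\theta|\ge k^2s|\theta-s|/C$.
\item On $[2s,\pi/\ell]$, the function $D$ increases.
\item On $[\pi/\ell,\pi]$, we have $\sum_{k=1}^\ell\cos k\theta\le\pi/(2\theta)\le\ell/2$, so $D\ge\cos\frac12-\frac12$.
\end{itemize}
For small $\epsilon$ and large $n$, the cosine polynomials
\[ P^\pm(\theta)=\frac{1\mp2A\epsilon D(\theta)}{b_s(s)}\Bigl(\frac{2\pm\cos\theta}{2\pm\cos s}\Bigr)^N \]
are positive and have degree at most $n$. The function $\mp\log(b_s(s)P^\pm)$ has the sign of $\theta-s$, and its modulus dominates the right-hand side of \eqref{bsbound}. This gives the first part of \eqref{squeeze}. Finally, $|c_s(\theta)|\ge|\theta^2-s^2|/C$ implies $\int_0^\pi\mu/|c_s|\dd\theta\le C/s$. Thus $|\cP_s(1/P^\pm)|\le C\epsilon+Ns$, which gives the second part.
\end{proof}

\subsection{A translation invariant form of the profile}

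For a strictly increasing function $\varphi:\mathbb R\to\mathbb R$, and for $t\in\mathbb R$ and $h>0$, we write
\[ \Delta_+=\varphi(t+h)-\varphi(t),\qquad\Delta_-=\varphi(t)-\varphi(t-h),\qquad L(t,h)=\log\frac{\Delta_+}{\Delta_-}. \]
Whenever the integral converges absolutely, we set
\[ \cS\varphi(t)=\int_0^\infty L(t,h)K(h)\dd h,\qquad K(h)=\frac1{\pi\sinh h}. \]
We need two properties of the kernel, the second of which follows from $K''=K+2\pi^2K^3\ge K$:
\begin{equation}\label{kernel}
\int_0^\infty hK(h)\dd h=\frac\pi4,\qquad\int_h^\infty K(r)\dd r\le-K'(h).
\end{equation}

\begin{lemma}\label{variable}
Let $g$ be regular and define $\varphi$ by $\varphi(t)=g(s)$, where $t=\log\tan(s/2)$. Then
\[ \eta_g(s)=\cS\varphi(t)+s-\pi/2. \]
\end{lemma}
\begin{proof}
Let $\tau=\log\tan(\theta/2)$. Then $\cos\theta=-\tanh\tau$ and $\sin\theta={\rm d}\theta/{\rm d}\tau=1/\cosh\tau$, so
\[ \frac{\sin s\dd\theta}{c_s(\theta)}=\frac{{\rm d}\tau}{\sinh(\tau-t)},\qquad b_s(\theta)=\frac{\varphi(\tau)-\varphi(t)}{\tanh\tau-\tanh t}. \]
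Pairing $\tau=t+h$ with $\tau=t-h$ in \eqref{etag} gives $\eta_g(s)=\cS\varphi(t)-(\cS\tanh)(t)$. The function
\[ (\cS\tanh)(t)=\int_0^\infty\log\frac{\cosh(t-h)}{\cosh(t+h)}\,K(h)\dd h \]
vanishes at $t=0$, and its derivative is
\[ -\frac2\pi\int_0^\infty\frac{\cosh h\dd h}{\cosh^2t+\sinh^2h}=-\frac1{\cosh t}. \]
Hence it equals $\pi/2-s$.
\end{proof}

\section{Main results: the possible profiles and a lower bound}\label{main}

We begin with the construction of a symbol with a given profile, which needs two lemmas. By Lemma~\ref{variable}, the task is to solve an equation of the form $\cS\varphi=\zeta$. We take $v=\varphi''/\varphi'$ as the unknown. For $v\in L^\infty(\mathbb R)$, let
\[ \varphi_v(t)=\int_0^t\exp\Bigl(\int_0^rv(\tau)\dd\tau\Bigr)\dd r, \]
and let $\Delta_\pm$ and $L$ refer to $\varphi_v$. We denote by $\langle\chi\rangle_+$ and $\langle\chi\rangle_-$ the means of a function $\chi$ over $[t,t+h]$ and $[t-h,t]$ with respect to $\varphi_v'(\tau)\dd\tau$. Since $\log\varphi_v'$ has Lipschitz constant $\|v\|$ and $\varphi_v''=v\varphi_v'$, we have
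\begin{equation}\label{Lformulas}
|L|\le\|v\|h,\qquad\partial_tL=\langle v\rangle_+-\langle v\rangle_-,\qquad\partial_t\langle v\rangle_\pm=\langle v'+v^2\rangle_\pm-\langle v\rangle_\pm^2,
\end{equation}
where the last formula requires $v\in C^1$. The first lemma is the source of the maximum principle.

\begin{lemma}\label{identity}
Let $v\in C^2(\mathbb R)$ be periodic with $\|v\|\le M$, let $S=\cS\varphi_v$, and fix $t\in\mathbb R$. There are functions $\kappa_\pm\ge0$ on $(0,\infty)$, depending on $v$ and $t$, such that
\begin{equation}\label{key}
S(t)-S''(t)=\frac\pi4v(t)+\cL v,\qquad\mbox{where}\quad\cL\chi=\int_0^\infty\sum_\pm\kappa_\pm(h)\bigl(\chi(t)-\langle\chi\rangle_\pm\bigr)\dd h.
\end{equation}
Moreover, if $\chi(\tau)=\cosh(\gamma(\tau-t_0))$ with $t_0\in\mathbb R$ and $0<\gamma\le1/2$, then $|\cL\chi|\le C_M\gamma\chi(t)$, where $C_M$ depends only on $M$.
\end{lemma}
\begin{proof}
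Put $V=v(t)$, $u=\varphi_v'(t)$ and $d_\pm(h)=V-\langle v\rangle_\pm$. The functions $d_\pm$ are bounded, and $d_\pm(h)=\mp v'(t)h/2+O(h^2)$ as $h\to0$. We have
\begin{equation}\label{means}
\langle v\rangle_\pm=\pm\frac{\varphi_v'(t\pm h)-\varphi_v'(t)}{\Delta_\pm}.
\end{equation}

We first compute $S''$. Differentiation of \eqref{means} gives $(\partial_t\mp\partial_h)\langle v\rangle_\pm=\mp ud_\pm/\Delta_\pm$. Since $\partial_h\langle v\rangle_\pm=-d_\pm'$, it follows that
\[ -\partial_t^2L=\sum_\pm\Bigl(d_\pm'+\frac{ud_\pm}{\Delta_\pm}\Bigr). \]
By \eqref{Lformulas}, $\partial_tL$ and $\partial_t^2L$ are $O(\min(h,1))$ uniformly in $t$, so we may differentiate $S$ twice under the integral sign. Integration by parts produces no boundary terms, because $d_++d_-=O(h^2)$. Hence
\begin{equation}\label{second}
-S''(t)=\int_0^\infty\sum_\pm\Bigl(-K'+\frac{uK}{\Delta_\pm}\Bigr)d_\pm\dd h.
\end{equation}

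We next express $S$ through the same functions $d_\pm$. By \eqref{means}, $\partial_h\Delta_\pm=u\pm(V-d_\pm)\Delta_\pm$. Solving this linear equation gives $\Delta_\pm=uI_\pm(1)$, where
\[ I_\pm(\sigma)=\int_0^h\exp\Bigl(\pm\int_r^h(V-\sigma d_\pm(\rho))\dd\rho\Bigr)\dd r,\qquad0\le\sigma\le1. \]
We have $I_+(0)/I_-(0)=\ee^{Vh}$. Moreover, $(\log I_\pm)'(\sigma)=\mp\int_0^hd_\pm(\rho)p_\pm(\rho)\dd\rho$, where $p_\pm(\rho)\in[0,1]$ is the fraction of $I_\pm(\sigma)$ contributed by $r\le\rho$. Integration in $\sigma$ yields
\[ L(t,h)=Vh-\sum_\pm\int_0^h\omega_\pm(\rho,h)d_\pm(\rho)\dd\rho,\qquad0\le\omega_\pm\le1. \]
Multiplying by $K(h)$, integrating, and using \eqref{kernel}, we get
\begin{equation}\label{zeroth}
S(t)=\frac\pi4V-\int_0^\infty\sum_\pm K_\pm d_\pm\dd h,\qquad0\le K_\pm(h)\le\int_h^\infty K(r)\dd r\le-K'(h).
\end{equation}
The sum of \eqref{second} and \eqref{zeroth} is \eqref{key}, with $\kappa_\pm=-K'-K_\pm+uK/\Delta_\pm\ge0$.

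It remains to estimate $\cL\chi$. All constants below depend only on $M$. Note that $|\chi'|\le\gamma\chi$ and $\chi''=\gamma^2\chi$. For $h\le1$, we have $\varphi_v'=u(1+O(h))$ on $[t-h,t+h]$, and therefore
\[ \kappa_\pm(h)=\frac2{\pi h^2}+O\Bigl(\frac1h\Bigr),\qquad\chi(t)-\langle\chi\rangle_\pm=\mp\frac h2\chi'(t)+O(\gamma\chi(t)h^2). \]
The terms of order $1/h$ cancel in the sum over $\pm$, so the integrand of $\cL\chi$ is $O(\gamma\chi(t))$. For $h\ge1$, we have $\kappa_\pm(h)\le C\ee^{-h}$ and $|\chi(t)-\langle\chi\rangle_\pm|\le\gamma h\ee^{h/2}\chi(t)$. These estimates give the stated bound.
\end{proof}

The second lemma solves a regularized periodic problem, with bounds independent of the period and uniform as the regularization is removed.

\begin{lemma}\label{periodic}
For every $M>0$, there is $\gamma\in(0,1/2]$ with the following property. Let $\epsilon>0$, and let $\zeta\in C^2(\mathbb R)$ be periodic with $\|\zeta-\zeta''\|\le\pi M/4$. Then the equation
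\begin{equation}\label{regularized}
\epsilon v+\cS\varphi_v=\zeta
\end{equation}
has a periodic solution $v\in C^2(\mathbb R)$ such that $\|v\|\le M$ and, for all $c,t_0\in\mathbb R$,
\begin{equation}\label{local}
|v(t_0)-c|\le\frac8\pi\,\sup_{t\in\mathbb R}\frac{|\zeta(t)-\zeta''(t)-(\epsilon+\pi/4)c|}{\cosh(\gamma(t-t_0))}.
\end{equation}
\end{lemma}
\begin{proof}
Let $X$ be the Banach space of continuous functions with the same period as $\zeta$. If $v\in X$, translation by a period changes $\varphi_v$ by an affine map, so $\cS\varphi_v$ is periodic. Replacing $v$ by $\tilde v$ changes each of $\log(\Delta_\pm/\varphi_v'(t))$ by at most $h\|v-\tilde v\|$. Hence $v\mapsto\cS\varphi_v$ is continuous on $X$. By \eqref{Lformulas},
\[ |L(t,h)-L(t',h)|\le2\|v\|\min(h,|t-t'|)\le2\|v\|\sqrt{h|t-t'|}. \]
Thus this map sends bounded sets of $X$ to bounded sets of the H\"older class $C^{1/2}$, and it is compact.

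Every solution $v\in X$ of \eqref{regularized} belongs to $C^2$. Indeed, we have just seen that $v\in C^{1/2}$. Then $|\partial_tL|\le Ch^{1/2}$, so $\cS\varphi_v$ and $v$ are in $C^1$. Next, $|\partial_tL|\le Ch$ and $|\partial_t^2L|\le C$, so the previous argument gives $v'\in C^{1/2}$. Finally, $|\partial_t^2L|\le Ch^{1/2}$, so $v\in C^2$.

By Lemma~\ref{identity}, a solution satisfies, at every point $t$,
\begin{equation}\label{linear}
\epsilon(v-v'')+\frac\pi4v+\cL v=\zeta-\zeta''.
\end{equation}
At a positive global maximum of $v$, the first and third terms are non-negative. At a negative global minimum, they are non-positive. Hence $\|v\|\le M$, for every $\epsilon>0$.

We now use Schaefer's theorem \cite[Theorem~11.3]{GT}: a continuous compact map $F$ of a Banach space into itself has a fixed point if the solutions of $v=\sigma F(v)$, $0\le\sigma\le1$, form a bounded set. For $F(v)=(\zeta-\cS\varphi_v)/\epsilon$ and $\sigma>0$, these are the solutions of \eqref{regularized} with $\epsilon/\sigma$ in place of $\epsilon$. So \eqref{regularized} is solvable.

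To prove \eqref{local}, choose $\gamma\in(0,1/2]$ with $C_M\gamma\le\pi/8$. Let $\chi(t)=\cosh(\gamma(t-t_0))$ and $y=\pm(v-c)$, with the sign chosen so that $y(t_0)>0$ (there is nothing to prove if $v(t_0)=c$). The function $y/\chi$ attains its maximum $A\ge y(t_0)$ at some point $t$. There, $y-A\chi$ attains its global maximum $0$, so
\[ y-y''\ge(1-\gamma^2)A\chi\ge0,\qquad\cL y\ge A\cL\chi\ge-\frac\pi8A\chi. \]
Since $\cL$ annihilates constants, \eqref{linear} gives $\frac\pi8A\chi(t)\le|\zeta(t)-\zeta''(t)-(\epsilon+\pi/4)c|$. This proves \eqref{local}.
\end{proof}

We can now prove the first of the three main results.

\begin{theorem}\label{existence}
Let $\eta\in C^2([0,\pi])$ satisfy
\begin{equation}\label{endpoints}
\eta(0)>-\frac\pi2,\qquad\eta(\pi)<\frac\pi2,
\end{equation}
and put $\alpha=2+4\eta(0)/\pi$ and $\beta=2-4\eta(\pi)/\pi$. There is a regular symbol $f$ with the following properties.
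\begin{enumerate}[nolistsep,leftmargin=*]
\item The symbol $f$ has profile $\eta$. Thus the eigenvalues of $H_n(f)$ are $(-1)^{i+1}f(x_{i,n})$, where \eqref{expansion} holds uniformly for $\theta_{i,n}$ in compact subsets of $(0,\pi)$.
\item The ratios $(f(\theta)-f(0))/\theta^\alpha$ and $(f(\pi)-f(\pi-\theta))/\theta^\beta$ have finite positive limits as $\theta\to0^+$.
\item If $\eta(0)=\eta(\pi)=0$, then \eqref{expansion} holds uniformly for $i=1,\ldots,n$. In particular, $(n+1)m(\cG_n)\to\|\eta\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\zeta(t)=\eta(s)+\pi/2-s$, where $t=\log\tan(s/2)$. Then $\zeta(-\infty)=\pi\alpha/4$ and $\zeta(+\infty)=-\pi\beta/4$. Since ${\rm d}s/{\rm d}t=\sin s\le2\ee^{-|t|}$, both $\zeta'$ and $\zeta''$ are $O(\ee^{-|t|})$. Hence, for all $t\in\mathbb R$ and $\gamma\in(0,1]$,
\begin{equation}\label{zetatails}
|\zeta-\zeta''-\pi\alpha/4|\le C\ee^{\gamma t},\qquad|\zeta-\zeta''+\pi\beta/4|\le C\ee^{-\gamma t}.
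\end{equation}
Take a smooth function $\phi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $\zeta_j$ be the $4j$-periodic function equal to $\zeta(t)\phi(t/j)$ on $[-2j,2j]$. The functions $\zeta_j$ and $\zeta_j''$ are uniformly bounded. Lemma~\ref{periodic} therefore applies with $M$ and $\gamma$ independent of $j$, and it gives functions $v_j$ with
\[ j^{-1}v_j+\cS\varphi_{v_j}=\zeta_j,\qquad\|v_j\|\le M. \]
Along a subsequence, $v_j$ converges weak-$*$ to some $v\in L^\infty(\mathbb R)$, and then $\varphi_{v_j}\to\varphi_v$ pointwise. Since $|L|\le Mh$, dominated convergence gives $\cS\varphi_v=\zeta$ everywhere.

By \eqref{local} with $c=\alpha$ and by \eqref{zetatails}, we have $|v_j(t)-\alpha|\le C\ee^{\gamma t}+o(1)$ as $j\to\infty$, locally uniformly in $t$. The same argument applies with $c=-\beta$. In the limit,
\begin{equation}\label{vtails}
|v(t)-\alpha|\le C\ee^{\gamma t},\qquad|v(t)+\beta|\le C\ee^{-\gamma t}\qquad\mbox{a.e.}
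\end{equation}
It follows that $\ee^{-\alpha t}\varphi_v'(t)$ has a finite positive limit at $-\infty$, and $\ee^{\beta t}\varphi_v'(t)$ has one at $+\infty$. Condition \eqref{endpoints} means that $\alpha,\beta>0$, so $\varphi_v$ is bounded. Therefore
\[ f(\theta)=\varphi_v(\log\tan(\theta/2)) \]
extends to a regular symbol that satisfies item~2. Lemma~\ref{variable} gives $\eta_f=\eta$, and item~1 follows from Lemmas~\ref{signs} and~\ref{direct}.

If $\eta(0)=\eta(\pi)=0$, then $\alpha=\beta=2$. The function $w=\log(f'(\theta)/\sin\theta)$ equals $\log\varphi_v'(t)+2\log\cosh t$, where $t=\log\tan(\theta/2)$. By \eqref{vtails},
\[ |w'(\theta)|=\frac{|v(t)+2\tanh t|}{\sin\theta}\le\frac{C\ee^{-\gamma|t|}}{\sin\theta}\le C(\sin\theta)^{\gamma-1}\qquad\mbox{a.e.} \]
The two items of Lemma~\ref{direct} now show that $(n+1)(x_{i,n}-\theta_{i,n})-\eta(\theta_{i,n})\to0$ whenever $n\to\infty$ and $\theta_{i,n}$ converges in $[0,\pi]$. Item~3 follows by compactness.
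\end{proof}

For the converse, we must handle symbols in $\MM$ with no smoothness at all, for which \eqref{etag} may be meaningless. We borrow from the theory of viscosity solutions \cite{CIL} the idea of touching such a function with a regular one.

\begin{lemma}\label{contact}
Let $f\in\MM$ have profile $\eta$, and let $g$ be regular. If the maximum of $f-g$ over $[0,\pi]$ is attained at neither endpoint, then $\eta(s)\le\eta_g(s)$ at some maximum point $s$. If the minimum is attained at neither endpoint, then $\eta(s)\ge\eta_g(s)$ at some minimum point $s$.
\end{lemma}
\begin{proof}
By reflection, it suffices to treat the maximum. We first show that, if $G$ is regular and $f-G$ attains its maximum at $s\in(0,\pi)$, then
\begin{equation}\label{rough}
\eta(s)\le\eta_G(s)+\pi,\qquad\mbox{and}\qquad\eta(s)\le\eta_G(s)\ \mbox{ if }s/\pi\mbox{ is irrational}.
\end{equation}
Let $x_{i,n}$ and $y_{i,n}$ be the grids of $f$ and $G$. From $f-f(s)\le G-G(s)$ we get $f(x_{i,n})-f(s)\le G(y_{i,n})-G(s)$. Hence $y_{i,n}<s$ implies $x_{i,n}<s$. If one of the assertions in \eqref{rough} fails, some compact subinterval of $(\eta_G(s),\eta(s))$ contains $(n+1)s-i\pi$ for infinitely many pairs $(i,n)$. For these pairs, the expansions of the two grids give $y_{i,n}<s<x_{i,n}$ when $n$ is large, a contradiction.

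For $\tau>0$, choose a maximum point $s_\tau$ of $f-(1+\tau)g$. As $\tau\to0$, every cluster point of $s_\tau$ is a maximum point of $f-g$. In particular, $s_\tau\in(0,\pi)$ for small $\tau$.

We claim that these interior points are pairwise distinct. Otherwise, some $s\in(0,\pi)$ is a maximum point for two values of $\tau$. Then there are $a>b>0$ such that
\[ f-f(s)\le ay-b|y|\le ay-b\bigl(\sqrt{y^2+\epsilon^2}-\epsilon\bigr)=:G_\epsilon,\qquad y=g-g(s), \]
for all $\epsilon>0$. The symbol $G_\epsilon$ is a smooth concave function of $g$ with positive derivative, and $f-G_\epsilon$ attains its maximum at $s$. The corresponding integrand in \eqref{compose} is negative. As $\epsilon\to0$, it tends to $\log(1-b/a)/c_s(\theta)$ for $\theta>s$, which is not integrable. By Fatou's lemma, $\eta_{G_\epsilon}(s)\to-\infty$, contrary to \eqref{rough}.

Consequently, $s_\tau/\pi$ is irrational for all but countably many small $\tau$. For those $\tau$, we have $\eta(s_\tau)\le\eta_{(1+\tau)g}(s_\tau)=\eta_g(s_\tau)$. Passing to a cluster point completes the proof.
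\end{proof}

The second main result shows that Theorem~\ref{existence} yields all $C^2$ profiles and all symbols in $\MM$ that have them.

\begin{theorem}\label{necessity}
Suppose that $f\in\MM$ has profile $\eta\in C^2([0,\pi])$. Then \eqref{endpoints} holds. Moreover, $f=a+bg$ for some $a\in\mathbb R$ and $b>0$, where $g$ is any regular symbol with $\eta_g=\eta$, for instance the one constructed in Theorem~{\rm\ref{existence}}.
\end{theorem}
\begin{proof}
Normalize $f$ so that $f(0)=0$ and $f(\pi)=1$. By Lemma~\ref{signs}, $f$ is positive at all its grid points, and these accumulate at $0$. Hence $f>0$ on $(0,\pi]$.

We compare $f$ with a regular symbol that tends to $0$ more slowly. Choose $t_k\le-1$ with $f(2\arctan\ee^{t_k})\le4^{-k}$, and set
\[ \psi(t)=\sum_{k=1}^\infty\frac{2^{-k}}{1+\ee^{-t/|t_k|}},\qquad G(\theta)=\psi(\log\tan(\theta/2)). \]
Then $G$ is regular, $G(0)=0$ and $G(\pi)=1$. Since $\psi(t_k)\ge2^{-k}/(1+\ee)$, we have $\liminf_{\theta\to0}f(\theta)/G(\theta)=0$. For $0<\epsilon<1$, the minimum of $f-\epsilon G$ is therefore negative and attained at neither endpoint. Lemma~\ref{contact} gives a minimum point $s_\epsilon$ with $\eta(s_\epsilon)\ge\eta_G(s_\epsilon)$. Since $f(s_\epsilon)<\epsilon$, we have $s_\epsilon\to0$ as $\epsilon\to0$.

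The function $\psi$ is convex on $(-\infty,0]$. For $t<0$, its logarithmic ratio $L(t,h)$ is thus non-negative when $h\le|t|$. When $h\ge|t|$, we have $\Delta_+\ge\psi(0)-\psi(t)$ and $\Delta_-\le\psi(t)$. Using $K(h)\ge2\ee^{-h}/\pi$, we get, for $t$ near $-\infty$,
\[ \cS\psi(t)\ge\frac2\pi\,\ee^t\log\frac{\psi(0)-\psi(t)}{\psi(t)}. \]
The logarithm tends to $+\infty$. By Lemma~\ref{variable}, $(\eta_G(s)+\pi/2)/s\to+\infty$ as $s\to0$, and so $(\eta(s_\epsilon)+\pi/2)/s_\epsilon\to+\infty$. Since $\eta$ is Lipschitz, this forces $\eta(0)>-\pi/2$. Reflection gives $\eta(\pi)<\pi/2$.

Finally, normalize $g$ in the same way as $f$. If $f-g$ is positive somewhere, then so is $f-G$ for $G=g+\epsilon g(1-g)$ and small $\epsilon>0$. As $f-G$ vanishes at both endpoints, Lemma~\ref{contact} and \eqref{compose} give a point $s$ with $\eta(s)\le\eta_G(s)<\eta_g(s)$, a contradiction. If $f-g$ is negative somewhere, the same argument applies to the minimum, with $G=g-\epsilon g(1-g)$. Hence $f=g$.
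\end{proof}

The third main result is the lower bound for the uniformity measure. We say that $f$ has no removable discontinuities if its even $2\pi$-periodic extension is continuous wherever its one-sided limits agree. Apart from this normalization, the theorem covers all symbols in \cite[Theorem~3.3]{flip}, as those are bounded and piecewise monotone.

\begin{theorem}\label{rigidity}
Let $f$ be real, even and of bounded variation, with no removable discontinuities. Then $f$ has exact grids $\cG_n$ with $m(\cG_n)=o(1/n)$ as $n\to\infty$ if and only if $f(\theta)=a+b\cos\theta$ for some $a,b\in\mathbb R$.
\end{theorem}
\begin{proof}
For $a+b\cos\theta$, the uniform grid is exact. Conversely, assume that $m(\cG_n)=o(1/n)$.

\smallskip\noindent
\emph{Step 1: $f$ is continuous.} For large $n$, the points $x_{i,n}$ lie in the disjoint intervals of length $\pi/(n+1)$ centered at the $\theta_{i,n}$. Since $f^2$ has bounded variation, $\sum_if(x_{i,n})^2=\frac n\pi\int_0^\pi f^2\dd\theta+O(1)$. On the other hand, by Parseval's identity,
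\[ \sum_{i=1}^nf(x_{i,n})^2={\rm tr}\,T_n(f)^2=\frac n\pi\int_0^\pi f^2\dd\theta-\sum_{k\in\mathbb Z}\min(|k|,n)f_k^2. \]
Hence $\sum_k|k|f_k^2<\infty$, and so $n^{-1}\sum_{|k|\le n}k^2f_k^2\to0$. By Wiener's theorem \cite[Chapter~III]{Zygmund}, this limit is a positive multiple of the sum of the squared jumps of $f$. Thus $f$ is continuous.

\smallskip\noindent
\emph{Step 2: $f$ is monotone on $[0,\pi]$.} Suppose not. After replacing $f$ by $-f$ if necessary, the set $E_\lambda=\{x\in[0,1]:f(\pi x)>\lambda\}$ is disconnected for all $\lambda$ in some interval. By Banach's indicatrix theorem \cite[Chapter~VIII]{Natanson}, $f^{-1}(\lambda)$ is finite for a.e.\ $\lambda$. We keep only these levels, and we discard $f(0)$, $f(\pi)$ and the countably many local extreme values.

For each of the uncountably many remaining levels, $f(\pi x)-\lambda$ has finitely many zeros $0<\sigma_1<\dots<\sigma_k<1$ and changes sign at each. Put $e_l=1$ if $\sigma_l$ is a right endpoint of a component of $E_\lambda$, and $e_l=-1$ otherwise. Put $\iota=1$ if $1\in E_\lambda$, and $\iota=0$ otherwise. The number of components of $E_\lambda$ is
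\begin{equation}\label{components}
\iota+\#\{l:e_l=1\}\ge2.
\end{equation}
Attach to each level the number $k$, the signs $e_l$, a choice of rational numbers separating the $\sigma_l$, and the group $\{(a_0,a)\in\mathbb Z\times\mathbb Z^k:a\cdot\sigma=a_0\}$. These data range over a countable set, so two levels $\lambda<\lambda'$ share them. Let $\sigma$ and $\sigma'$ be their vectors of zeros. Put $z=\rho(\sigma-\sigma')$, with $\rho>0$ so small that $|z_l|<\min(\sigma_l,1-\sigma_l)$ for all $l$. Since $E_{\lambda'}\subseteq E_\lambda$, we have $e_lz_l>0$ for all $l$.

By construction, $a\cdot z=0$ for every $a\in\mathbb Z^k$ with $a\cdot\sigma\in\mathbb Z$. Under this condition, Kronecker's approximation theorem \cite[Chapter~III]{Cassels} gives a sequence of integers $N\to+\infty$ along which $N\sigma\to z$ modulo $\mathbb Z^k$. For large $N$ in this sequence, $N\sigma_l$ and $(N-1)\sigma_l$ stay a fixed distance away from $\mathbb Z$, and
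\[ \lfloor N\sigma_l\rfloor-\lfloor(N-1)\sigma_l\rfloor=\begin{cases}1,&e_l=1,\\0,&e_l=-1.\end{cases} \]
Since $m(\cG_n)=o(1/n)$, the points $x_{i,n}$ and $\theta_{i,n}$ lie on the same side of every $\pi\sigma_l$ for $n=N-1$ and $n=N-2$. For these two orders, the number of eigenvalues of $T_n(f)$ greater than $\lambda$ is therefore
\[ \nu_n=\iota n+\sum_{l=1}^ke_l\lfloor(n+1)\sigma_l\rfloor. \]
By \eqref{components}, $\nu_{N-1}-\nu_{N-2}\ge2$. But $T_{N-2}(f)$ is a principal submatrix of $T_{N-1}(f)$, so Cauchy's interlacing theorem gives $\nu_{N-1}-\nu_{N-2}\le1$. This is a contradiction.

\smallskip\noindent
\emph{Step 3: conclusion.} If $f$ is not constant, we may assume that $f\in\MM$. For large $n$, the grid $\cG_n$ is increasing, so $f$ has profile $0$. The regular symbol $g(\theta)=-\cos\theta$ has $b_s\equiv1$ and $\eta_g=0$. Theorem~\ref{necessity} shows that $f$ is an affine function of $\cos\theta$.
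\end{proof}

\section{Examples}\label{examples}

\begin{example}[\textbf{equispaced grids}]
The grid $(i+a)\pi/(n+b)$ has the expansion \eqref{expansion} with $\eta(\theta)=a\pi+(1-b)\theta$. By Theorems~\ref{existence} and~\ref{necessity}, it agrees with the exact grid of some $f\in\MM$ up to $o(1/n)$, locally uniformly in $(0,\pi)$, if and only if
\[ -\frac12<a<b-\frac12. \]
The symbol then has extrema of orders $\alpha=2+4a$ and $\beta=4(b-a)-2$. For instance, $(i+\frac12)\pi/(n+2)$ is realized by a symbol with two extrema of order $4$. No symbol in $\MM$ realizes $i\pi/n$ or the midpoint grid $(i-\frac12)\pi/n$.
\end{example}

\begin{example}[\textbf{localized distortions}]
Let $J\subset(0,\pi)$ be any open interval, and let $\eta\ne0$ be smooth and supported in $J$. Theorem~\ref{existence} gives a symbol whose exact grid is within $o(1/n)$ of the uniform grid at every index with $\theta_{i,n}\notin J$, including $i=1$ and $i=n$. Inside $J$, the largest displacement tends to $\|\eta\|/\pi$ mesh steps, which can be any positive number. Hence the order $1/n$ in Theorem~\ref{rigidity} is attained with every positive constant. That theorem also becomes false if the indices belonging to an arbitrarily short interval are omitted from \eqref{measure}.
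\end{example}

\begin{example}[\textbf{failure of uniformity at an endpoint}]
Let $g(\theta)=(1-\cos\theta)^2$. Then $b_s(\theta)=2-\cos s-\cos\theta$ is a multiple of $|1-\rho\ee^{\ii\theta}|^2$, where $\sqrt\rho=\sqrt{1+\sin^2(s/2)}-\sin(s/2)$. By \eqref{argp}, $\eta_g(s)=-2\arg(1-\rho\ee^{\ii s})$. This function is smooth on $[0,\pi]$, with $\eta_g(0)=\pi/2$ and $\eta_g(\pi)=0$, in agreement with the orders $\alpha=4$ and $\beta=2$.

If \eqref{expansion} held for $i=1$, then $(n+1)x_{1,n}$ would tend to $3\pi/2=4.712\ldots$ The true limit is $4.730\ldots$, the first positive root of $\cos x\cosh x=1$; see \cite{erratic}. Thus the conclusion of item~3 of Theorem~\ref{existence} does not extend to all profiles satisfying \eqref{endpoints}.
\end{example}

The relation $\eta(0)=(\alpha-2)\pi/4$ in Theorem~\ref{existence} matches the shift found by Kwa\'snicki \cite{Kwasnicki} for the fractional Laplacian of order $\alpha\in(0,2)$ on an interval. The eigenvalues of the corresponding Toeplitz matrices, with symbol $|1-\ee^{\ii\theta}|^\alpha$, are studied by Wszo\l a \cite{Wszola}.

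\section{Conclusions}\label{conc}

The asymptotic uniformity established in \cite{flip} cannot be sharpened to $m(\cG_n)=o(1/n)$ for any real even symbol of bounded variation without removable discontinuities, except in the tridiagonal case. At order $1/n$, continuous increasing symbols already produce every $C^2$ profile satisfying \eqref{endpoints}, each from an essentially unique symbol, and they produce no other $C^2$ profile. We have not determined which less regular profiles occur, or what happens for unbounded symbols.

\end{document}
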